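# Sharp Rates for Random Sampling of Bandlimited Graph Signals from Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local measurement combines the values of a graph signal within $L$ hops of a sampled vertex. In this letter, we ask how many independent random measurements the radius $L$ can save in the stable recovery of $k$-bandlimited signals. A fixed polynomial filter saves none. With freshly drawn weights, we show that $(1+\eta)m_0$ measurements suffice on every connected graph for large $k$, with frame bounds depending only on $\eta$. Here $m_0>k$ solves $m_0-k-k\log(m_0/k)=\gamma_L\log k$, and $\gamma_L$ is the fractional domination number at distance $L$. The rate is optimal in the worst case, including its leading constant. We also prove a lower bound for each individual graph, which yields sharp thresholds on periodic grids. The main tool is a new bound on the smallest singular value of Gaussian matrices with independent rows.

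## I. Introduction

Recovering a bandlimited signal from a few observations is a basic task in graph signal processing [2], [3]. A stable set of $O(k)$ weighted vertices always exists [4], but it is found by a global, sequential selection. Independent draws are much simpler to organize. Puy, Tremblay, Gribonval and Vandergheynst [5] showed that $O(k\log k)$ of them suffice. Sparse sketches attain $O(k)$ rows [6], but each row combines vertices from all over the graph.

In a sensor network, a vertex can cheaply aggregate only nearby values. Deterministic local measurements were studied in [7]. Valsesia, Fracastoro and Magli [8] placed Gaussian weights on the neighborhoods of a fixed dominating set and proved a coherence-based restricted isometry property. Shen, Xian and Cheng [1] combined locality with independent draws. They sample the output of a polynomial filter of degree $L$ and use geodesic distances to modify the sampling distribution. Their bound is of order at least $k\log k$ for every $L$. This leaves open what the radius is worth, and how geodesic distances should enter the distribution.

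In this letter, we answer both questions. The worst case turns out to be the double Dixie cup problem [9] of collecting $k/\gamma_L$ copies of each of $\gamma_L$ coupons. The order $k+\gamma_L\log k$ can be obtained by the method of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [11], which sharpens [10]. That argument needs every part of the graph to be covered a large multiple of $\log k$ times. At the true threshold, some parts are covered only a small multiple of $\log k$ times, and a new estimate is required.

In Section II, we state the sampling theorem, this estimate and two lower bounds, see Theorems II.1 and II.3–II.5. In Section III, we construct the sampling distributions. Section IV contains examples, and Section V concludes. The longer proofs are in the Supplementary Material.

## II. Random Sampling Method with Randomly Weighted Measurements

In this section, we define local sampling schemes and bound the number of measurements they need from above and below.

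### A. Preliminaries

Let $\mathcal G$ be a connected, weighted, undirected graph on $\mathcal V=\{1,\dots,n\}$. Let $\mathcal B(i,L)$ be the set of vertices at most $L$ edges away from $i$. The Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and we assume $\lambda_k<\lambda_{k+1}$. The columns of $U_k$ are its first $k$ orthonormal eigenvectors. Signals in $\operatorname{span}(U_k)$ are called *$k$-bandlimited*. We write $\|\cdot\|$ for the Euclidean and operator norms, and $z(\mathcal A)=\sum_{i\in\mathcal A}z_i$.

The *fractional domination number* is the common value of two dual linear programs:
$$
\gamma_L=\min_{z\ge0}\{z(\mathcal V): z(\mathcal B(i,L))\ge1\ \forall i\}=\max_{y\ge0}\{y(\mathcal V): y(\mathcal B(i,L))\le1\ \forall i\}.\tag{1}
$$

For $k,T>0$, define
$$
\mathcal M(k,T)=\min_{w>0}\frac{kw+T}{1-e^{-w}}.\tag{2}
$$
Maximizing $m(1-e^{-w})-kw$ over $w$ shows that $\mathcal M(k,T)$ is the root $m>k$ of $m-k-k\log(m/k)=T$. In particular, $\mathcal M(k,T)\le3.15\max\{k,T\}$. Since $\max\{1,1/w\}\le(1-e^{-w})^{-1}\le1+1/w$, we also have
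$$
k+T\le\mathcal M(k,T)\le(\sqrt k+\sqrt T)^2.\tag{3}
$$
The function $\mathcal M$ is concave and homogeneous of degree one, and by (3) it extends continuously to the closed quadrant. Hence changing its arguments by $o(k+T)$ changes it by a factor $1+o(1)$.

### B. Random Sampling Scheme

An *$L$-local scheme* is a random pair $(\omega,\varphi)\in\mathcal V\times\mathbb R^n$ such that $\varphi$ is supported in $\mathcal B(\omega,L)$ and $\mathbb E\varphi\varphi^\top\preceq I$. The second condition fixes the scale. Draw $m$ independent copies $(\omega_j,\varphi_j)$, and let $\Psi$ have rows $\varphi_j^\top$. For $a\in(0,1]$, the scheme is *$(a,\varepsilon)$-stable* if, with probability at least $1-\varepsilon$,
$$
\tfrac1m\|\Psi x\|^2\ge a\|x\|^2\quad\text{for all }x\in\operatorname{span}(U_k).
$$

Our schemes use Gaussian weights, as in [8]. Choose $\pi_{\omega i}\ge0$, vanishing unless $i\in\mathcal B(\omega,L)$, with $\sum_\omega\pi_{\omega i}=1$ for all $i$. Put
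$$
\Pi_\omega=U_k^\top\operatorname{diag}(\pi_{\omega1},\dots,\pi_{\omega n})U_k,\qquad\text{so that}\qquad\sum_\omega\Pi_\omega=I.
$$
The band contains the constants, so $\Pi_\omega=0$ only if all $\pi_{\omega i}$ vanish. We never sample such $\omega$. Fix numbers $z_\omega\ge\|\Pi_\omega\|$ and set $\tau=\sum_\omega z_\omega$. There are two basic choices:

- If $z$ is optimal in (1), take $\pi_{\omega i}=z_\omega/z(\mathcal B(i,L))$ for $i\in\mathcal B(\omega,L)$. This gives $\tau=\gamma_L$.
- Taking $\pi_{ii}=1$ and $z_i=\|U_k^\top e_i\|^2$ gives $\tau=k$.

Given a distribution $p$, we draw $\omega\sim p$ and independent standard Gaussians $g_i$, and set
$$
\varphi(i)=g_i\sqrt{\pi_{\omega i}/p_\omega}.\tag{4}
$$
This is an $L$-local scheme with $\mathbb E\varphi\varphi^\top=I$.

**Theorem II.1.** *For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, with the following property. Let $\varepsilon\in(0,1)$, and use the scheme (4) with the distribution (9). If*
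$$
m\ge(1+\eta)\,\mathcal M\Big(k,\ \tau\log\frac{Ck}{\varepsilon}\Big),\tag{5}
$$
*then, with probability at least $1-\varepsilon$,*
$$
C^{-1}\|x\|^2\le\tfrac1m\|\Psi x\|^2\le C\|x\|^2\quad\text{for all }x\in\operatorname{span}(U_k).
$$

**Remark II.2.** The scheme of [1] is $\varphi=p_\omega^{-1/2}g(\mathbf L)e_\omega$ for a polynomial $g$, scaled so that $\|g(\mathbf L)\|=1$. It takes point samples of $g(\mathbf L)x$, which is again $k$-bandlimited. If these samples determine $x$, then $g(\mathbf L)$ is an invertible contraction of $\operatorname{span}(U_k)$. Plain point samples at the same vertices then determine $x$ too, with a lower frame bound at least as large. So a fixed filter never reduces the number of measurements needed for uniqueness or for $(a,\varepsilon)$-stability.

Theorem II.1 rests on the following estimate. Its point is that $A$ may be arbitrarily large.

**Theorem II.3.** *For $\eta\in(0,1)$ and $A\ge2$, there are positive constants $s_*,M,t_0$ with the following property. Let $t\ge\max\{t_0,\log k\}$, and let $X$ have independent rows $\xi_j\sim N(0,\Sigma_j)$ in $\mathbb R^k$, where*
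$$
(1+\eta)I\preceq\sum_j\Sigma_j\preceq AI,\qquad\operatorname{tr}\Sigma_j\le1,\qquad\|\Sigma_j\|\le A/t.
$$
*Then all $k$ singular values of $X$ lie in $[s_*,M]$ with probability at least $1-e^{-t}$.*

For example, fill any biregular $m\times k$ pattern, $m\ge(1+\eta)k$, with independent standard Gaussians. If each column has at least $c\log k$ entries, then the condition number is bounded with high probability, however small the constant $c>0$ is.

### C. Necessary Number of Measurements

We first show that (5) is sharp for every ratio of its two arguments. Let $\mathcal T_{\gamma,r}$ be the unweighted tree obtained from a path of $\gamma$ consecutive segments, each of $2L+1$ vertices, by attaching $r+1$ leaves to the midpoint of each segment.

**Theorem II.4.** *Fix $L\ge1$ and $\varepsilon,\eta\in(0,1)$. On $\mathcal T_{\gamma,r}$, let $k$ be the number of Laplacian eigenvalues in $[0,1]$. Then $\gamma_L=\gamma$. For all large $\gamma$ and all $r\ge1$, every $L$-local scheme with $\mathbb P(\operatorname{rank}\Psi U_k=k)\ge1-\varepsilon$ has*
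$$
m\ge(1-\eta)\,\mathcal M(k,\gamma_L\log k).
$$

The second bound holds on every graph. Let $R=R(a)$ be the least integer such that, for each vertex $i$, some unit $k$-bandlimited signal has energy at most $a/4$ outside $\mathcal B(i,R)$.

**Theorem II.5.** *On every connected graph,*
$$
R\le\Big\lceil\tfrac12\sqrt{\lambda_n/\lambda_{k+1}}\,\log\big(4\sqrt{n/a}\big)\Big\rceil.\tag{6}
$$
*Suppose that $\gamma:=\gamma_{L+R}\ge4$ and $\varepsilon\le1/8$. Then every $(a,\varepsilon)$-stable $L$-local scheme satisfies, for all $\eta\in(0,1]$,*
$$
m\ge\max\Big\{k,\ \frac{\gamma-2}{(1+\eta)^2}\log\frac{\eta^2\gamma}{16\varepsilon}\Big\}.\tag{7}
$$

Consider any sequence of graphs with $\gamma_{L+R}\sim\gamma_L\to\infty$, and fix $\varepsilon$. We have $\gamma_L\log k\le\gamma_L\log\gamma_L+o(k+\gamma_L\log\gamma_L)$. Hence, as $\eta\to0$, the bounds (5) and (7) agree asymptotically within the factor $3.15$. By (3), they agree to first order when $k/(\gamma_L\log\gamma_L)$ tends to $0$ or $\infty$.

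## III. Sampling Probability Distributions

In this section, we give the distribution used in Theorem II.1, and then a cheaper one that loses a constant factor.

### A. Optimal Sampling Distribution

Put $\rho=\eta/8$, $t=\log(Ck/\varepsilon)$ and $S_\omega=\Pi_\omega/z_\omega$, so that $0\preceq S_\omega\preceq I$. Let $w^*$ be the minimizer in (2) for $T=\tau t$, and let $w=\min\{w^*,\log(1/\rho)\}$. Then
$$
\frac{kw+\tau t}{1-e^{-w}}\le\frac{\mathcal M(k,\tau t)}{1-\rho}.\tag{8}
$$
Choose $\kappa_\omega\in[\rho t,t/\rho]$ to maximize the concave function
$$
w\log\det Y-\sum_\omega z_\omega\kappa_\omega,\qquad Y=\sum_\omega\kappa_\omega\Pi_\omega.
$$
This is a box-constrained version of D-optimal design [12]. At the maximizer, set
$$
\beta_\omega=\operatorname{tr}(S_\omega Y^{-1}),\qquad w_\omega=\min\{w,1/\beta_\omega\},\qquad b_\omega=\frac{\kappa_\omega+t}{1-e^{-w_\omega}},
$$
and define
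$$
p_\omega=z_\omega b_\omega/B,\qquad B=\sum_\omega z_\omega b_\omega.\tag{9}
$$

**Lemma III.1.** *We have $(1+\rho)B\le(1+\eta)\mathcal M(k,\tau t)$.*

*Proof.* We claim that
$$
b_\omega\le(1+\rho)\frac{w\kappa_\omega\beta_\omega+t}{1-e^{-w}}.
$$
This is clear if $w\beta_\omega=1$. The partial derivative of the objective in $\kappa_\omega$ is $z_\omega(w\beta_\omega-1)$. So if $w\beta_\omega<1$, then $\kappa_\omega=\rho t$ and $w_\omega=w$, and the claim follows. If $w\beta_\omega>1$, then $t=\rho\kappa_\omega$ and $w_\omega=1/\beta_\omega<w$. In that case $b_\omega=(1+\rho)\kappa_\omega\beta_\omega w_\omega/(1-e^{-w_\omega})$, and the claim follows because $u/(1-e^{-u})$ is increasing.

Now sum the claim against $z_\omega$. Use $\sum_\omega z_\omega\kappa_\omega\beta_\omega=\operatorname{tr}(YY^{-1})=k$, then (8), and finally $(1+\rho)^2/(1-\rho)\le1+\eta$. ∎

### B. Estimated Sampling Distribution

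Let $\hat\ell_i$ be within a factor $2$ of $\|U_k^\top e_i\|^2$. Such estimates can be obtained by low-pass filtering $O(\log n)$ Gaussian vectors [5], [1]. Define
$$
p_\omega=\frac12\left(\frac{\sum_i\pi_{\omega i}\hat\ell_i}{\sum_i\hat\ell_i}+\frac{z_\omega}{\tau}\right).\tag{10}
$$
For $\tau=\gamma_L$, this uses the same data as the reordering algorithm of [1], namely estimated energies and geodesic distances.

**Theorem III.2.** *There is an absolute constant $C_0$ with the following property. Let $\delta,\varepsilon\in(0,1)$, and use (4) with (10) and $m\ge C_0\delta^{-2}(k+\tau\log(2k/\varepsilon))$. Then, with probability at least $1-\varepsilon$,*
$$
(1-\delta)\|x\|^2\le\tfrac1m\|\Psi x\|^2\le(1+\delta)\|x\|^2\quad\text{for all }x\in\operatorname{span}(U_k).
$$

## IV. Examples

In this section, $\varepsilon\le1/8$ is fixed and $k\to\infty$. We call $m_0$ the *threshold* if, for every $\eta>0$, two statements hold for large $k$. Some $L$-local scheme is stable with $\lceil(1+\eta)m_0\rceil$ measurements for a fixed $a>0$. No $L$-local scheme is stable with at most $(1-\eta)m_0$ measurements for any fixed $a>0$.

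### A. Random Weights versus Fixed Filters

Take $\mathcal T_{\gamma,r}$ with $L=1$, $\gamma\to\infty$ and $r/\log\gamma\to\infty$. Then $\gamma\log k=o(k)$, so the threshold is $k$.

For sibling leaves $i,j$, the signal $e_i-e_j$ is bandlimited, and there are $\Omega(k)$ disjoint such pairs. By Remark II.2, a fixed filter of any degree needs a sampled vertex in each pair. By coupon collecting, this takes $\Omega(k\log k)$ draws under any distribution.

### B. Arbitrary Connected Graphs

For $R\ge1$, rescaling a Chebyshev polynomial gives a polynomial $c_R$ of degree at most $R$ with
$$
c_R(0)=1,\qquad c_R\ge0\text{ on }[0,\lambda_{k+1}],\qquad|c_R|\le\vartheta_R:=2e^{-2R\sqrt{\lambda_{k+1}/\lambda_n}}\text{ on }[\lambda_{k+1},\lambda_n].\tag{11}
$$
Let $R_0=\lceil\frac12\sqrt{\lambda_n/\lambda_{k+1}}\log(5n)\rceil$. We argue in the spirit of [13]. Suppose $k+1$ vertices had pairwise distances greater than $R_0$. The corresponding principal submatrix of $c_{R_0}(\mathbf L)$ would be diagonal, with entries at least $1/n-\vartheta_{R_0}>\vartheta_{R_0}$. It would also lie within $\vartheta_{R_0}$ of a matrix of rank at most $k$, which is impossible.

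So a maximal set with this separation has at most $k$ points, and every vertex is within $R_0$ of it. Joining its points at distance at most $3R_0$ gives a connected graph. By [14], that graph is covered by at most $\max\{1,k/(s+1)\}$ balls of radius $s$. Taking $s=\lfloor(L-R_0)/(3R_0)\rfloor$ gives
$$
\gamma_L\le\max\{1,\,4kR_0/L\}\qquad(L\ge R_0).
$$
Thus, on any sequence of connected graphs, the threshold is $k$ once $L/(R_0\log k)\to\infty$.

### C. Periodic Pixel Grids

Let $\mathcal G=\mathbb Z_N^d$ with $d$ fixed. Then $\gamma_L=n/|\mathcal B(0,L)|$. Put $\ell=k/\gamma_L$, the number of degrees of freedom per ball.

The eigenvalue at a frequency $\zeta\in(-N/2,N/2]^d$ lies between $16\|\zeta\|^2/N^2$ and $4\pi^2\|\zeta\|^2/N^2$. So the band contains a centered cube of frequencies of side $F\asymp k^{1/d}$. The normalized Dirichlet kernel of this cube has energy $O(N/(FR))$ outside $\mathcal B(0,R)$. Hence $R(a)=O(a^{-1}(n/k)^{1/d})$.

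It follows that $\gamma_{L+R}=\Omega(k)$ if $\ell=O(1)$, and that $\gamma_{L+R}\sim\gamma_L$ if $\ell,\gamma_L\to\infty$. Theorems II.1 and II.5 now give the following.

| Degrees of freedom per ball | Number of measurements |
|---|---|
| $\ell=O(1)$ | $\Theta(k\log k)$ |
| $\ell\to\infty$ and $\ell=o(\log k)$ | threshold $(k\log k)/\ell$ |
| $\ell/\log k\to\infty$ | threshold $k$ |

## V. Conclusion

We determined, with its leading constant, the worst-case number of independent local measurements needed for stable recovery, in terms of $k$ and $\gamma_L$. Redrawing the weights replaces $k\log k$ by $\mathcal M(k,\gamma_L\log k)$, while a fixed filter gives no reduction.

Two limitations remain. On an individual graph, our bounds differ by the shift from $L$ to $L+R$, and by a factor of up to $3.15$ when $k\asymp\gamma_L\log\gamma_L$. Also, the constant $C$ in Theorem II.1 is large, so Theorem III.2 is the one to use when tight frame bounds matter.

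## Supplementary Material

### A. Two Lemmas on Gaussian Matrices

The first lemma is a rectangular, two-sided form of the argument in [11, Proposition 1.3 and Section 2].

**Lemma A.** *Let $X=\sum_ig_iA_i$ with independent standard Gaussians $g_i$, and let $W=X^\top X$. Suppose that*
$$
\alpha^2I\preceq\mathbb EW\preceq\bar\alpha^2I,\qquad\|\mathbb EXX^\top\|\le\beta^2,\qquad\Big\|\sum_iu_iA_i\Big\|_F\le v\|u\|\ \text{ for all }u.
$$
*Let $q$ be even, $0\le s_-\le(\alpha-\beta-2v\sqrt q)_+$ and $s_+\ge\bar\alpha+\beta+2v\sqrt q$. Then*
$$
\mathbb E\Big(W-\frac{s_+^2+s_-^2}2I\Big)^q\preceq\Big(\frac{s_+^2-s_-^2}2\Big)^qI.\tag{12}
$$
*If $\alpha-\beta\ge4\sigma>0$ and $\bar\alpha+\beta\le D$, then for some $c=c(\sigma,D)>0$,*
$$
\mathbb E\,\mathbf 1_{[0,\sigma^2]}(W)\preceq2e^{-c/v^2}I.\tag{13}
$$

*Proof.* For a vector-valued polynomial $f$ in $g$, put $\|f\|_*^2=\mathbb E\|f\|^2$. The adjoint of $\partial_i$ is $\partial_i^*=g_i-\partial_i$, and $\partial_i\partial_j^*=\partial_j^*\partial_i+\delta_{ij}$. Write $X=X^++X^-$, where $X^+=\sum_iA_i\partial_i^*$ and $X^-=\sum_iA_i\partial_i$. Then
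$$
\|X^+f\|_*^2=\mathbb E f^\top(\mathbb EW)f+\mathbb E\sum_{i,j}\langle A_i\partial_jf,A_j\partial_if\rangle.
$$
Set $T_{rab}=\sum_i(A_i)_{ra}\partial_if_b$. The last sum equals $\sum_{r,a,b}T_{rab}T_{rba}$. Its absolute value is at most $\sum T_{rab}^2\le v^2\sum_i\|\partial_if\|^2$. If $\deg f\le q$, the Hermite expansion gives $\sum_i\|\partial_if\|_*^2\le q\|f\|_*^2$. Therefore
$$
(\alpha-v\sqrt q)\|f\|_*\le\|X^+f\|_*\le(\bar\alpha+v\sqrt q)\|f\|_*.
$$
The operator $X^-$ lowers the degree and has adjoint $(X^\top)^+$. The same upper bound for $X^\top$ therefore gives $\|X^-f\|_*\le(\beta+v\sqrt q)\|f\|_*$. Hence $s_-\|f\|_*\le\|Xf\|_*\le s_+\|f\|_*$.

Let $W'=W-\frac12(s_+^2+s_-^2)I$ and $h=\frac12(s_+^2-s_-^2)$. We have shown that the compression of $W'$ to polynomials of degree at most $q$ has norm at most $h$. So $\|W'f\|_*\le h\|f\|_*$ when $\deg f\le q-2$. Applying this $q/2$ times, starting from a constant vector, proves (12).

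For (13), let $q$ be the largest even integer at most $\sigma^2/v^2$, and take $s_-=2\sigma$ and $s_+=2D$. An eigenvalue of $W$ in $[0,\sigma^2]$ gives an eigenvalue of $W'$ of modulus at least $h+3\sigma^2$, and $h\le2D^2$. By (12), the left side of (13) is at most $(1+\sigma^2/D^2)^{2-\sigma^2/v^2}I$. Since $\sigma\le D/4$, this gives (13). ∎

The second lemma is known, see also [17].

**Lemma B.** *Let $H(g)$ be a smooth function of a standard Gaussian vector, with values in the symmetric $k\times k$ matrices. If $\sum_i(\partial_iH)^2\preceq\nu^2I$ everywhere, then $\mathbb P(\|H-\mathbb EH\|\ge u)\le2k\,e^{-2u^2/(\pi^2\nu^2)}$.*

*Proof.* For convex $\Phi$ and an independent copy $g'$ of $g$, Pisier's inequality [15] states that $\mathbb E\Phi(H-\mathbb EH)\le\mathbb E\Phi(\frac\pi2\sum_ig_i'\partial_iH)$. Take $\Phi(\cdot)=\operatorname{tr}\exp(\pm\theta\,\cdot)$. The bound for Gaussian series in [16, Section 4] shows that the right side is at most $ke^{\pi^2\theta^2\nu^2/8}$. Apply Markov's inequality and optimize $\theta$. ∎

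### B. Proof of Theorem II.3

Lemma A bounds the expected number of small singular values only by $2ke^{-ct}$, where $c$ may be tiny. We use a sprinkling argument to gain the factor $e^{-ct}$ again at each of finitely many smaller scales.

Constants depend only on $\eta$ and $A$, unless they carry the subscript $s$. Write $X=\sum_{j,a}g_{ja}e_j(\Sigma_j^{1/2}e_a)^\top$. Lemma A applies with $v^2=A/t$ and $\beta=1$. Recall that $k\le e^t$.

**Step 1: initial bounds.** Use (12) with $s_-=0$, an even $q\in[4t,4t+2]$ and a constant $s_+\ge1$. With $M=\sqrt2s_+$, Markov's inequality gives
$$
\mathbb P(\|X\|>M)\le k3^{-q}\le e^{-3t}.\tag{14}
$$
Let $W=X^\top X$ and $W_j=W-\xi_j\xi_j^\top$. For large $t$, both have expectation at least $(1+\eta/2)I$. So (13) applies to both, with $\sigma=(\sqrt{1+\eta/2}-1)/4$. Put $K=2/\sigma^2$. For each fixed $s>0$ and all large $t$,
$$
\mathbb E(W+s^2I)^{-1},\ \mathbb E(W_j+s^2I)^{-1}\preceq\big(\sigma^{-2}+2s^{-2}e^{-ct}\big)I\preceq KI.\tag{15}
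$$
Note that $K$ does not depend on $s$.

**Step 2: regularized projections.** Define
$$
P_s=s^2(X^\top X+s^2I)^{-1},\qquad Q_s=s^2(XX^\top+s^2I)^{-1},\qquad H_s=\sum_j(Q_s)_{jj}\Sigma_j,
$$
and let $\alpha_0^2=1/(2+2K)$. We claim that for each fixed $s$ and all large $t$, with probability at least $1-e^{-3t}$,
$$
\max_j\operatorname{tr}(\Sigma_jP_s)\le2Ks^2\qquad\text{and}\qquad H_s\succeq\alpha_0^2I.\tag{16}
$$

By (15), $\mathbb E\operatorname{tr}(\Sigma_jP_s)\le Ks^2$. The Sherman–Morrison formula gives
$$
(Q_s)_{jj}=\big(1+\xi_j^\top(W_j+s^2I)^{-1}\xi_j\big)^{-1}.
$$
Since $\xi_j$ is independent of $W_j$, Jensen's inequality and (15) yield $\mathbb E(Q_s)_{jj}\ge1/(1+K)$. Thus $\mathbb EH_s\succeq2\alpha_0^2I$.

Differentiating and using $\|X(X^\top X+s^2I)^{-1}\|\le1/(2s)$ gives $\|dP_s\|_F\le\|dX\|_F/s$, and likewise for $Q_s$. So both are $(v/s)$-Lipschitz functions of $g$ in the Frobenius norm. Since $\|\Sigma_j\|_F\le v$, the function $\operatorname{tr}(\Sigma_jP_s)$ is $(v^2/s)$-Lipschitz. The Jacobian $J_{ji}=\partial_i(Q_s)_{jj}$ has norm at most $v/s$. Hence, for a unit vector $x$,
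$$
\sum_i\|(\partial_iH_s)x\|^2=\sum_i\Big\|\sum_jJ_{ji}\Sigma_jx\Big\|^2\le\frac{v^2}{s^2}\sum_j\|\Sigma_jx\|^2\le\frac{Av^4}{s^2}.
$$
By Lemma B, the bound on $H_s$ and the bound for each single $j$ in (16) each fail with probability at most $2ke^{-c_st^2}$. Only indices with $\operatorname{tr}\Sigma_j>Ks^2$ matter, and there are at most $Ak/(Ks^2)$ of them. A union bound proves the claim.

**Step 3: passing to a smaller scale.** Let $N(s)$ be the number of eigenvalues of $W$ in $[0,s^2]$. Set
$$
s_0=\frac{\alpha_0}{4\sqrt K},\qquad\sigma_0=\frac{\alpha_0}8,\qquad\delta=\frac{\sigma_0}{12M^2}.
$$
We claim that there is a constant $c'>0$ such that, for each fixed $s\le s_0$ and all large $t$,
$$
\mathbb EN(\delta^2s)\le2e^{-c't}\,\mathbb EN(s)+3ke^{-3t}.\tag{17}
$$

Let $h=\delta s$, and let $X'$ be an independent copy of $X$. Then $\widetilde X=\sqrt{1-h^2}\,X+hX'$ has the same law as $X$. Let $P=\mathbf 1_{[0,s^2]}(W)$ and $Q=Q_{\delta h}^{1/2}$, both computed from $X$. They satisfy
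$$
P\preceq2P_s,\qquad\|Q\|\le1,\qquad\|QX\|\le\delta h.
$$
Let $G$ be the restriction of $QX'$ to the range of $P$.

Condition on an $X$ that satisfies (16) at the scales $s$ and $\delta h$. Then $G$ is Gaussian with parameter at most $v$. The matrix $\mathbb EG^\top G$ is the compression of $H_{\delta h}$ to the range of $P$, so it lies between $\alpha_0^2I$ and $AI$. Also,
$$
\|\mathbb EGG^\top\|\le\max_j\operatorname{tr}(\Sigma_jP)\le4Ks^2\le\alpha_0^2/4.
$$
Let $N_G$ be the number of eigenvalues of $G^\top G$ in $[0,\sigma_0^2]$. By (13), $\mathbb E[N_G\mid X]\le2e^{-c't}N(s)$, with $c'$ independent of $s$.

Now suppose that $\|X'\|\le M$, and let $x$ be a unit vector with $\|\widetilde Xx\|\le\delta h$. Then $\|Xx\|\le2(\delta h+Mh)\le4Mh$, so
$$
\|(I-P)x\|\le\|Xx\|/s\le4M\delta\le\tfrac12.
$$
The identity $hQX'x=Q\widetilde Xx-\sqrt{1-h^2}\,QXx$ gives $\|QX'x\|\le2\delta$. Consequently,
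$$
\|GPx\|\le2\delta+4M^2\delta\le\sigma_0/2\le\sigma_0\|Px\|.
$$
So $P$ maps the spectral subspace of $\widetilde X^\top\widetilde X$ for $[0,(\delta h)^2]$ injectively onto a subspace on which $G$ has norm at most $\sigma_0$. By the min–max principle, its dimension is at most $N_G$. By (14) and (16), the excluded events have probability at most $3e^{-3t}$, and on them the dimension is at most $k$. This proves (17).

**Step 4: iteration.** Apply (17) $r=\lceil3/c'\rceil$ times, starting from $s_0$, and put $s_*=\delta^{2r}s_0$. Only finitely many fixed scales occur, so one $t_0$ serves for all of them. We obtain
$$
\mathbb EN(s_*)\le(2^r+3r)ke^{-3t}\le(2^r+3r)e^{-2t}.
$$
Together with (14), this proves the theorem for large $t_0$. ∎

### C. Proof of Theorem II.1

We use the notation of Section III-A. The constants $C_1,C_2$ depend only on $\eta$. We have $\rho tI\preceq Y\preceq(t/\rho)I$. Since $w_\omega\le w\le\log(1/\rho)$, we also have
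$$
t\le b_\omega w_\omega\le C_1t.\tag{18}
$$
By Lemma III.1, $\theta:=m/((1+\rho)B)\ge1$. Put $Z_j=w_{\omega_j}S_{\omega_j}/\theta$.

For $0\preceq S\preceq I$ and $u\ge0$, convexity gives $e^{-uS/\theta}\preceq I-\theta^{-1}(1-e^{-u})S$. Hence
$$
\log\mathbb Ee^{-Z_j}\preceq\mathbb Ee^{-Z_j}-I\preceq-\frac1{\theta B}\sum_\omega(\kappa_\omega+t)\Pi_\omega=-\frac{1+\rho}m(Y+tI).
$$
For a fixed symmetric $H$ and a random symmetric $Z$, one has $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$, see [16, Corollary 3.3]. Iterating this gives
$$
\mathbb E\operatorname{tr}\exp\Big((1+\rho)Y-\sum_jZ_j\Big)\le ke^{-t}.
$$
Similarly, $\log\mathbb Ee^{Z_j}\preceq e^w\mathbb EZ_j$, and
$$
\sum_j\mathbb EZ_j=(1+\rho)\sum_\omega b_\omega w_\omega\Pi_\omega\preceq2C_1tI.
$$
So $\mathbb E\operatorname{tr}\exp(\sum_jZ_j)\le ke^{2C_1t/\rho}$. By Markov's inequality, with probability at least $1-2ke^{-t}$,
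$$
(1+\rho)Y\preceq\sum_jZ_j\preceq C_2tI.\tag{19}
$$

Condition on vertices $\omega_1,\dots,\omega_m$ that satisfy (19), and set $\Sigma_j=Y^{-1/2}Z_jY^{-1/2}$. Then
$$
(1+\rho)I\preceq\sum_j\Sigma_j\preceq\frac{C_2}\rho I,\qquad\operatorname{tr}\Sigma_j=\frac{w_{\omega_j}\beta_{\omega_j}}\theta\le1,\qquad\|\Sigma_j\|\le\frac{\log(1/\rho)}{\rho t}.
$$
These are the hypotheses of Theorem II.3, with $\rho$ in place of $\eta$ and with $A$ depending only on $\eta$.

The rows of $m^{-1/2}\Psi U_k$ are independent centered Gaussian vectors with covariances
$$
\frac{\Pi_{\omega_j}}{mp_{\omega_j}}=\frac{Z_j}{(1+\rho)b_{\omega_j}w_{\omega_j}}.
$$
Thus $m^{-1/2}\Psi U_k=DX(Y/t)^{1/2}$, where $X$ has independent rows $N(0,\Sigma_j)$ and $D$ is diagonal with $D_{jj}^2=t/((1+\rho)b_{\omega_j}w_{\omega_j})$.

By (18) and the bounds on $Y$, the singular values of $D$ and $Y/t$ lie between positive constants depending only on $\eta$. By Theorem II.3, so do those of $X$, except with probability $e^{-t}$. Choose $C\ge\max\{3,e^{t_0}\}$ large enough to cover the resulting frame bounds, which do not depend on $t$. The total failure probability is at most $3ke^{-t}\le\varepsilon$. ∎

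### D. Proof of Theorem III.2

Given the sampled vertices, $X=m^{-1/2}\Psi U_k$ has independent Gaussian rows with covariances $\Sigma_j=\Pi_{\omega_j}/(mp_{\omega_j})$. By (10), $\operatorname{tr}\Sigma_j\le8k/m$ and $\|\Sigma_j\|\le2\tau/m$. Also $\mathbb E\sum_j\Sigma_j=I$. For $u\in(0,1)$, the matrix Chernoff bound [16, Theorem 1.1] gives
$$
\mathbb P\Big(\Big\|\sum_j\Sigma_j-I\Big\|>u\Big)\le2ke^{-u^2m/(6\tau)}.
$$
For $u=\delta/40$ and large $C_0$, this is at most $\varepsilon/2$.

On the complementary event, let $q$ be the least even integer at least $\log(2k/\varepsilon)$. For large $C_0$, the values $s_\pm=1\pm\delta/20$ are admissible in Lemma A. By (12) and Markov's inequality,
$$
\|X^\top X-I\|\le\delta^2/400+e\delta/10\le\delta,
$$
except with probability $ke^{-q}\le\varepsilon/2$. ∎

### E. Proof of Theorem II.4

The balls of radius $L$ about the midpoints partition the tree, so $\gamma_L=\gamma$. Call the $r+1$ leaves attached to one midpoint a *group*. A signal supported on one group with zero sum is an eigenvector with eigenvalue $1$. Hence $r\gamma\le k\le n=(r+2L+2)\gamma$.

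Both $k-r\gamma$ and $\gamma\log(k/\gamma)$ are $o(r\gamma+\gamma\log\gamma)$ as $\gamma\to\infty$, uniformly in $r$. Therefore
$$
\mathcal M(k,\gamma\log k)=(1+o(1))\gamma\mu,\qquad\mu=\mathcal M(r,\log\gamma).
$$
No ball of radius $L$ meets two groups. Rank $k$ requires each group to meet at least $r$ of the sampled balls, and in particular $m\ge r\gamma$. It suffices to show that this event has probability $o(1)$ when $r\gamma\le m\le\gamma\mu/(1+\rho)^2$, for any fixed $\rho\in(0,1)$.

In this range, (3) forces $r,\mu=O(\log\gamma)$. Put $\nu=(1+\rho)m/\gamma$, which lies in $[r,\mu/(1+\rho)]$. The convex function $\Lambda(u)=u-r-r\log(u/r)$ has $\Lambda(r)=0$ and $\Lambda(\mu)=\log\gamma$. So $\Lambda(\nu)\le(\log\gamma)/(1+\rho)$. By Stirling's formula,
$$
\mathbb P\big(\mathrm{Bin}(m,\nu/m)=r-1\big)=(1+o(1))\frac{e^{-\nu}\nu^{r-1}}{(r-1)!}\ge\frac{1+o(1)}{e\nu}e^{-\Lambda(\nu)}\ge\gamma^{-1/(1+\rho)-o(1)}.
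$$
At least $\rho\gamma/2$ groups are met by a single sampled ball with probability at most $(1+\rho)/\gamma=\nu/m$. Each of these is met fewer than $r$ times with probability at least the displayed bound. Multinomial counts are negatively associated [18]. Hence all these groups are met at least $r$ times with probability at most $\exp(-\gamma^{\rho/(1+\rho)-o(1)})=o(1)$. ∎

### F. Proof of Theorem II.5

For an integer $s\ge1$, let $x=U_kU_k^\top c_s(\mathbf L)e_i$, with $c_s$ as in (11). Its component along the constants gives $\|x\|\ge n^{-1/2}$. It lies within $\vartheta_s$ of $c_s(\mathbf L)e_i$, which is supported in $\mathcal B(i,s)$. So at most a fraction $n\vartheta_s^2$ of its energy lies outside that ball. This proves (6).

The bound $m\ge k$ is clear. For the other bound, let $p$ be the law of $\omega$, and write
$$
\mathcal B_i=\mathcal B(i,L+R),\qquad P_i=p(\mathcal B_i),\qquad P_{ij}=p(\mathcal B_i\cap\mathcal B_j).
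$$
Put $\bar p=(1+\eta)/\gamma\le1/2$ and $u=m\bar p/(1-\bar p)$. Let $y$ attain the maximum in (1) for the radius $L+R$. Then $\sum_iy_iP_i=\sum_\omega p_\omega y(\mathcal B_\omega)\le1$. So the set $\mathcal A=\{i:P_i\le\bar p\}$ satisfies $y(\mathcal A)\ge\gamma-1/\bar p\ge\eta\gamma/2$.

Let $E_i$ be the event that no $\omega_j$ lies in $\mathcal B_i$, and let $Z=\sum_{i\in\mathcal A}y_i\mathbf 1_{E_i}$. Then $\mathbb EZ\ge\frac12\eta\gamma e^{-u}$. By the mean value theorem,
$$
\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_j})=(1-P_i-P_j+P_{ij})^m-(1-P_i)^m(1-P_j)^m\le mP_{ij}(1-P_i)^{m-1}.
$$
Since $\sum_jy_jP_{ij}\le P_i$, we get $\operatorname{Var}Z\le u\,\mathbb EZ$.

For $i\in\mathcal A$, let $x_i$ be the unit signal from the definition of $R$. On $E_i$, every $\varphi_j$ vanishes on $\mathcal B(i,R)$. The normalization $\mathbb E\varphi\varphi^\top\preceq I$ therefore gives
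$$
\mathbb E\big[\tfrac1m\|\Psi x_i\|^2\mid E_i\big]\le\frac{a/4}{1-\bar p}\le\frac a2.
$$
Let $Z'$ be the sum of $y_i$ over those $i\in\mathcal A$ for which $E_i$ holds and $\frac1m\|\Psi x_i\|^2<a$. Then $Z'\le Z$, and $\mathbb EZ'\ge\mathbb EZ/2$ by Markov's inequality. Stability fails when $Z'>0$, so the Cauchy–Schwarz inequality gives
$$
\varepsilon\ge\mathbb P(Z'>0)\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\ge\frac{\mathbb EZ}{4(\mathbb EZ+u)}.
$$
As $\varepsilon\le1/8$, this yields $\mathbb EZ\le8\varepsilon u$, and hence $ue^u\ge\eta\gamma/(16\varepsilon)$. Using $u\le e^{\eta u}/\eta$, we obtain
$$
(1+\eta)u\ge\log\frac{\eta^2\gamma}{16\varepsilon}.
$$
Finally, $m=u(1/\bar p-1)\ge u(\gamma-2)/(1+\eta)$, which proves (7). ∎

## References

[1] L. Shen, J. Xian and C. Cheng, "Random sampling of bandlimited graph signals from local measurements," arXiv:2310.11692.

[2] I. Pesenson, "Sampling in Paley–Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

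[3] S. Chen, R. Varma, A. Sandryhaila and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," arXiv:1503.05432.

[4] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[5] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," arXiv:1511.05118.

[6] S. Chenakkod, M. Dereziński, X. Dong and M. Rudelson, "Optimal embedding dimension for sparse subspace embeddings," arXiv:2311.10680.

[7] X. Wang, J. Chen and Y. Gu, "Local measurement and reconstruction for noisy graph signals," arXiv:1504.01456.

[8] D. Valsesia, G. Fracastoro and E. Magli, "Sampling of graph signals via randomized local aggregations," arXiv:1804.06182.

[9] D. J. Newman and L. Shepp, "The double Dixie cup problem," *Amer. Math. Monthly*, vol. 67, 1960.

[10] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

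[11] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982.

[12] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[13] F. R. K. Chung, A. Grigor'yan and S.-T. Yau, "Upper bounds for eigenvalues of the discrete and continuous Laplace operators," *Adv. Math.*, vol. 117, 1996.

[14] A. Meir and J. W. Moon, "Relations between packing and covering numbers of a tree," *Pacific J. Math.*, vol. 61, 1975.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] D. Huang and J. A. Tropp, "Nonlinear matrix concentration via semigroup methods," *Electron. J. Probab.*, vol. 26, 2021.

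[18] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
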